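\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}
\newcommand{\alg}{\textsc{Box-Tat}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\|#1\|_\infty}

\begin{document}

\begin{center}
{\LARGE\bf \alg: Learning Market Equilibria\\[2mm] in a Near-Optimal Number of Rounds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
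\noindent
We determine, up to logarithmic factors, how many rounds of decentralized bidding it takes to learn an equilibrium of a Fisher market with homogeneous gross-substitutes utilities. Even for linear utilities, the best known bound with only logarithmic dependence on the market was the $\tilde O(1/\eps)$ bound of proportional response. Our dynamics, \alg, reach an $\eps$-equilibrium of a market with $m$ goods in $O(\eps^{-1/2}\log^{5/2}(m/\eps))$ rounds, whatever the utilities, the budgets and the number of buyers. They find every price to relative error $\delta$ in $\tilde O(1/\delta)$ rounds. When demand elasticity is bounded by $E$, they reduce the dependence on $E$ from linear to $\sqrt E$. We prove matching lower bounds for randomized decentralized protocols, and show that acceleration can fail without substitutability. The analysis rests on a stability theorem: entropic smoothing of strength $\mu$ moves every equilibrium log-price by only $\tilde O(\sqrt\mu)$.
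\end{abstract}

\section{Introduction}

In a Fisher market, buyers with fixed budgets compete for divisible goods. When utilities are homogeneous, the equilibrium allocation maximizes Nash welfare and is proportionally fair \citep{eisenberg}. The model is therefore a standard way to share advertising slots, recommendations or computing resources. Such markets are large and their utilities are private, so equilibria are learned by repeated interaction: sellers post prices, buyers bid, and both sides adapt.

The benchmark for this task is proportional response \citep{wuzhang,zhang}. \citet{bdx} showed that in a linear market with $n$ buyers and $m$ goods it is entropic mirror descent, with error $O(\log(mn)/T)$ after $T$ rounds. This guarantee is \emph{uniform}: it involves no valuations or budgets, and the size of the market enters only through a logarithm.

To our knowledge, no faster uniform rate is known, and the two usual routes to acceleration do not supply one. The objective behind proportional response is smooth relative to entropy, and that class of objectives cannot be accelerated \citep{dragomir,aguirre}. Euclidean methods do improve the dependence on $T$ \citep{gaokroer,cjs}, but they pay for a condition number that grows with the size and imbalance of the market. We therefore ask:
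\begin{center}
\parbox{0.9\textwidth}{\emph{What is the fastest uniform rate at which decentralized dynamics can learn a market equilibrium?}}
\end{center}

\subsection{Our Contributions}

\paragraph{Framework.} We treat all concave, homogeneous utilities with the gross-substitutes property. This class contains linear, Cobb--Douglas and substitute CES (constant elasticity of substitution) utilities, and a market may mix them. Each buyer answers prices with an entropy-smoothed best response. We prove that smoothing of strength $\mu$ changes each equilibrium log-price by at most $\Lambda\sqrt{2\mu}$, where $\Lambda$ is logarithmic (Lemma~\ref{lem:stability}).

\paragraph{Algorithm.} \alg{} is a t\^atonnement process with momentum and decreasing smoothing. The stability bound gives each seller a short interval that contains its next target price, and the momentum variable is clipped to that interval. To update its price, a seller needs only its own total revenue.

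\paragraph{Convergence.} \alg{} has the uniform rate $\tilde O(1/T^2)$. The rate holds for Nash welfare, for the objective of \citet{bdx}, and for the suboptimality of every individual buyer's bundle at the final prices. Each price has relative error $\tilde O(1/T)$. If elasticities are bounded by $E$, the error decays as $\exp(-\Omega(T/\sqrt E))$ after $\tilde O(\sqrt E)$ rounds. We also obtain an accelerated method for semi-relaxed optimal transport.

\paragraph{Lower Bounds.} The rates $1/T^2$, $1/T$ and $\exp(-\Theta(T/\sqrt E))$ cannot be improved by any protocol in which buyers communicate only with their own sellers. This holds even with randomization and unbounded messages. For general concave homogeneous utilities, the welfare error is $\Omega(1/T)$.

\section{Related Work}

\paragraph{Market Dynamics.} \citet{bdx} analyze proportional response through the convex program of \citet{shmyrev}. Their bound gives $\ell_1$ price error $\delta$ after $\tilde O(\delta^{-2})$ rounds. \citet{cct18} extend the analysis to CES markets. \citet{cct25} prove an $O(1/T)$ time-average rate for gross-substitutes markets, without the homogeneity that we assume. Under an elasticity bound $E$, t\^atonnement and proportional response converge linearly, with round bounds that grow at least linearly in $E$ \citep{cf,zhang,ccd,cct18}.

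\citet{gaokroer} obtain linear convergence of projected gradient methods, at rates governed by error-bound constants of the instance. The closest work to ours is that of \citet{cjs}. For linear and quasi-linear markets, they pass to log-prices, smooth the objective and accelerate, which takes $\tilde O(\eps^{-1/2})$ iterations on a fixed market. We use the same potential. Its Euclidean strong convexity is the smallest price, which is at most $1/m$ of the total budget and can be arbitrarily small. Our contribution is to remove this dependence, to cover the whole substitutes class, and to prove optimality. We count rounds of interaction. A central solver that holds all the data of a linear market can instead use convex flow algorithms \citep{flow}.

\paragraph{Acceleration Beyond Euclidean Smoothness.} Entropic smoothing is due to \citet{nesterov}, and decreasing it in stages is standard \citep{azh}. Our inner loop is a linear coupling of a descent step and a mirror step \citep{azo}. Using an $\ell_\infty$ bound so that the descent step pays for large gradient coordinates is an idea from the matrix scaling algorithm of \citet{alow}. See \citet{jjst} for another approach to regularized problems over a box. These techniques need a small box to give our rate, and the stability theorem provides it. \citet{dk} recently obtained width-independent acceleration for packing and covering linear programs, where the rate is $1/T$.

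\paragraph{Scaling and Load Balancing.} For linear utilities, our descent step is a Sinkhorn step for unbalanced transport, whose contraction property is known \citep{chizat}. Local graph density corresponds to a market whose buyers are edges and whose goods are vertices. In that case, \citet{chr} show that approximately balanced orientations determine all local densities, with a square-root loss as in our stability theorem. They obtain relative error $\delta$ in $\tilde O(\delta^{-2})$ rounds. Our stability proof is a moment recursion in the style of Moser iteration. It starts from a truncation inequality of the kind studied by \citet{bc}.

\section{Problem Setup}

There are $m$ goods in unit supply, each with its own seller, and $n$ buyers with budgets $B_i>0$, normalized so that $\sum_iB_i=1$. The utility $u_i:\R^m_+\to\R_+$ of buyer $i$ is continuous, concave, nondecreasing, homogeneous of degree one, and not identically zero. Her log indirect utility at log-prices $y$ is
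\[
\psi_i(y)=\log\max\{u_i(x):x\ge0,\ \ip{e^y}{x}\le1\}.
\]
This function is nonincreasing and satisfies $\psi_i(y+t\one)=\psi_i(y)-t$. Hence it is $1$-Lipschitz in $\ell_\infty$. We discard goods that nobody wants, so that for every $j$ some $\psi_i$ depends on $y_j$.

\medskip\noindent\textbf{Notation.} Exponentials, logarithms, quotients, positive parts and inequalities of vectors are coordinatewise. We write $\Delta$ for the probability simplex in $\R^m$, and $H$ for Shannon entropy. The Nash welfare of an allocation is $W(x)=\sum_iB_i\log u_i(x_i)$. Its maximum subject to $\sum_ix_i\le\one$ is $W^\star$.

\medskip\noindent\textbf{Protocols.} Buyer $i$ is linked to a set $N_i$ of sellers, and $u_i$ depends only on their goods. In one \emph{round}, each seller sends messages to its linked buyers, who then reply. Initially only buyer $i$ knows $u_i$. At the end, each seller announces a price and a division of its good. Local computation is exact, and participants follow the protocol.

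\medskip\noindent\textbf{Definitions and assumptions.}

\begin{definition}[Approximate equilibrium]\label{def:eq}
Positive prices $p\in\Delta$ and bundles $x_i\ge0$ form an $\eps$-equilibrium if $\sum_ix_i\le\one$ and, for every buyer $i$,
\[
\ip{p}{x_i}\le B_i,\qquad u_i(x_i)\ge e^{-\eps}\max\{u_i(x):x\ge0,\ \ip px\le B_i\}.
\]
\end{definition}

The maximum above equals $B_ie^{\psi_i(\log p)}$. For any feasible allocation $x'$, we thus have $\sum_iB_iu_i(x_i')/u_i(x_i)\le e^\eps\sum_i\ip p{x_i'}\le e^\eps$. Jensen's inequality gives $W(x)\ge W^\star-\eps$. Also, each buyer spends at least $e^{-\eps}B_i$, so the unsold goods are worth at most $\eps$.

\begin{assumption}[Gross substitutes]\label{as:gs}
Each $\psi_i$ is submodular: $\psi_i(y\vee z)+\psi_i(y\wedge z)\le\psi_i(y)+\psi_i(z)$.
\end{assumption}

When $\psi_i$ is smooth, Roy's identity says that $-\partial_j\psi_i$ is the share of the budget spent on good $j$. The assumption is then the usual requirement that raising one price does not lower the demand for another good. The form above also covers set-valued demand.

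\begin{assumption}[Bounded elasticity]\label{as:el}
Each $\psi_i$ is $C^2$, and $\partial_{jj}\psi_i\le-E\,\partial_j\psi_i$ for all $j$, where $E\ge1$.
\end{assumption}

Equivalently, own-price elasticities of demand are at most $1+E$ in magnitude. Among our upper bounds, only those in Section~\ref{sec:el} use this assumption.

Equilibrium log-prices minimize the dual Eisenberg--Gale objective $\sum_je^{y_j}+\sum_iB_i\psi_i(y)$ \citep{eisenberg,ccd}. Under Assumption~\ref{as:gs}, it has a unique minimizer $y^\star$ (Appendix~\ref{app:lemmas}). We write $p^\star=e^{y^\star}$.

\medskip\noindent\textbf{Choosing the bids.} Let $c_i(b)=\sup_y\{-\ip by-\psi_i(y)\}$. For $\mu>0$, define
\begin{equation}\label{eq:bid}
\psi_i^\mu(y)=\max_{b\in\Delta}\{-\ip by-c_i(b)+\mu H(b)\},
\end{equation}
and let $b_i^\mu(y)$ be the maximizer. We set $\psi_i^0=\psi_i$. For the CES utility $u_i(x)=(\sum_j(V_{ij}x_j)^r)^{1/r}$ with $r=E/(1+E)$, both assumptions hold, and
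\[
\psi_i(y)=\frac1E\log\sum_jV_{ij}^Ee^{-Ey_j},\qquad b^\mu_{ij}(y)\propto(V_{ij}e^{-y_j})^{1/(\mu+1/E)}.
\]
Linear utilities are the limit $E=\infty$. They satisfy Assumption~\ref{as:gs}, with $c_i(b)=-\sum_jb_j\log V_{ij}$.

To keep prices away from zero, we fix a reserve $\kappa\in(0,1/4]$ and define the \emph{revenue}
\begin{equation}\label{eq:revenue}
s_\mu(y)=\frac\kappa m\one+(1-\kappa)\sum_{i=1}^nB_i\,b_i^\mu(y),\qquad\text{and set }\Lambda=\log\frac m\kappa.
\end{equation}
One round gives each seller its own coordinate of $s_\mu(y)$.

\section{\alg: Accelerated T\^atonnement with Clipped Momentum}

Algorithm~\ref{alg:main} has three parts: (1) a warm start with heavy smoothing; (2) accelerated stages, each of which divides the smoothing by four; (3) a final round in which goods are traded. Algorithm~\ref{alg:stage} describes one stage. All price updates are coordinatewise, so each seller carries out its own.

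\begin{algorithm}[ht]
\caption{\alg$(\mu,\kappa)$}\label{alg:main}
\begin{algorithmic}
\STATE Set $K$ and $\{\mu_k,\rho_k,T_k\}$ as in Condition~\ref{cond:gs}
\STATE \texttt{\# (1). Warm start}
\STATE Starting from $y=0$, repeat $y\leftarrow(y+\mu_0\log s_{\mu_0}(y))/(1+\mu_0)$ for $T_0$ rounds; call the result $\bar y^0$
\STATE \texttt{\# (2). Reduce the smoothing}
\FOR{$k=1,\dots,K$}
\STATE $\bar y^k=\textsc{Stage}(s_{\mu_k},\mu_k,\bar y^{k-1},\rho_k,T_k)$
\ENDFOR
\STATE \texttt{\# (3). Trade}
\STATE $b_i=b_i^{\mu_K}(\bar y^K)$,\quad $p=s_{\mu_K}(\bar y^K)$,\quad $x_i=(1-\kappa)B_ib_i/p$
\STATE \textbf{Return:} $(p,x)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Stage}$(s,\mu,\bar y,\rho,T)$}\label{alg:stage}
\begin{algorithmic}
\STATE $\theta=\frac14\min\{\sqrt\mu,\ \mu/\rho\}$,\quad $v^0=z^0=\bar y$
\FOR{$t=0,\dots,T-1$}
\STATE Post the log-prices $y^t=(1-\theta)v^t+\theta z^t$ and collect $s^t=s(y^t)$
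\STATE $v^{t+1}=(y^t+\mu\log s^t)/(1+\mu)$
\STATE $z^{t+1}=\log\big((1-\theta)e^{z^t}+\theta s^t\big)$, clipped to $[\bar y-\rho\one,\ \bar y+\rho\one]$
\ENDFOR
\STATE \textbf{Return:} $z^T$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Clipped Momentum.} The variable $v$ takes an ordinary multiplicative t\^atonnement step, while $e^z$ is a running average of revenue. The danger is that a small price change can send a wealthy buyer to a cheap good, whose revenue then exceeds its price by a large factor. Clipping limits the resulting error in the momentum step to $O(\theta\rho)$ per unit of excess revenue. The t\^atonnement step gains $\Omega(\mu)$ per unit. So $\theta\approx\mu/\rho$ is safe however large the excess is.

\medskip\noindent\textbf{Decreasing the Smoothing.} A box of constant radius would give only $\theta\approx\mu$, which is the unaccelerated rate. We need a box of radius about $\sqrt\mu$ that contains the target in \emph{every} coordinate. Convexity alone gives such a bound only on average, weighted by price. Substitutability gives it for each good, so the output of one stage can serve as the center of the next.

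\section{Theoretical Analysis}

Section~\ref{sec:gs} treats general gross substitutes, and Section~\ref{sec:el} treats bounded elasticity. The proofs are in Appendices~\ref{app:lemmas} and~\ref{app:conv}. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Gross-substitutes Setting}\label{sec:gs}

\begin{condition}\label{cond:gs}
Let $\mu_k=4^{-k}/(10\Lambda)^2$, and let $K\ge0$ be the least index with $\mu_K\le\mu$. Set
\[
T_0=\Big\lceil\frac2{\mu_0}\log\frac\Lambda{\mu_0^2}\Big\rceil,\qquad
\rho_k=5\Lambda\sqrt{\mu_k},\qquad
T_k=\Big\lceil\frac{20\Lambda}{\sqrt{\mu_k}}\Big(\Lambda+\log\frac4{\mu_k^4}\Big)\Big\rceil\quad(k\ge1).
\]
\end{condition}

\begin{theorem}\label{thm:gs}
Let Assumption~\ref{as:gs} hold, and let $\mu\in(0,1)$ and $\kappa\in(0,1/4]$. Under Condition~\ref{cond:gs}, Algorithm~\ref{alg:main} uses
\[
O\Big(\Lambda^2\log(2\Lambda)+\frac{\Lambda(\Lambda+\log(1/\mu))}{\sqrt\mu}\Big)
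\]
rounds. Its output is an $\eps$-equilibrium with $\eps=\mu(6+\log m)+2\kappa$, and for every good $j$,
\[
e^{-2\Lambda\sqrt\mu}(1-\kappa)\,p_j^\star\le p_j\le e^{2\Lambda\sqrt\mu}(p_j^\star+\kappa).
\]
\end{theorem}

\begin{corollary}\label{cor:gs}
Let Assumption~\ref{as:gs} hold, and let $\eps,\delta\in(0,1/2]$.
\begin{itemize}
\item (equilibrium): \alg{} finds an $\eps$-equilibrium in $O(\eps^{-1/2}\log^{5/2}(m/\eps))$ rounds.
\item (prices): Given $0<\underline p\le\min_jp_j^\star$, it finds $p$ with $\ninf{\log p-y^\star}\le\delta$ in $O(\delta^{-1}\log^3(1/(\delta\underline p)))$ rounds.
\item (transport): Let $C\in\R^{n\times m}$, let $w\in\Delta$ be positive, and let $\tau>0$. The semi-relaxed transport problem
\[
\min\{\ip CP+\tau\,\mathrm{KL}(P^\top\one\,\|\,w):\ P\ge0,\ P\one=B\}
\]
can be solved to additive error $\tau\eps$ in $O(\eps^{-1/2}\log^{5/2}(m/\eps))$ passes over $C$.
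\end{itemize}
\end{corollary}

\begin{remark}
The transport problem is Shmyrev's program, so the third item improves the bound of \citet{bdx} in their own error measure. Analyses of Sinkhorn's method with relaxed marginals give bounds of order $1/\eps$ or larger \citep{pham,fukunaga}.
\end{remark}

\subsection{Bounded-elasticity Setting}\label{sec:el}

When demand is already smooth, the last stage can use the buyers' true demands and no reserve.

\begin{condition}\label{cond:el}
Let $\mu=1/(2E)$, $\rho=\sqrt\mu/4$ and $s=-\sum_iB_i\nabla\psi_i$. Given $0<\underline p\le\min_jp_j^\star$, let $\bar y=\log p$, where $p$ is given by the second item of Corollary~\ref{cor:gs} with accuracy $\rho$.
\end{condition}

\begin{theorem}\label{thm:el}
Under Assumptions~\ref{as:gs} and~\ref{as:el} and Condition~\ref{cond:el}, the output of $\textsc{Stage}(s,\mu,\bar y,\rho,T)$ satisfies
\[
\ninf{z^T-y^\star}\le2\,\underline p^{-1/2}\exp\Big(-\frac T{12\sqrt E}\Big).
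\]
Including the computation of $\bar y$, accuracy $\delta\in(0,1/2]$ takes $O\big(\sqrt E\,[\log^3(2E/\underline p)+\log(1/\delta)]\big)$ rounds.
\end{theorem}

\section{Lower Bounds}

The next theorem allows shared randomness and unbounded messages, and lets everyone know the links and the budgets. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $T\ge1$, $E\ge1$ and a $T$-round protocol. For each item below, there is a market of the stated type on which the stated bound holds with probability at least $1/2$.
\begin{enumerate}
\item[(i)] A linear market with $2T+2$ goods: $\ W^\star-W(x)\ge1/(32(T+1)^2)$.
\item[(ii)] A market that satisfies Assumptions~\ref{as:gs} and~\ref{as:el}, with $T+2$ goods and $p^\star\ge\one/(2T+4)$:
\[
\ninf{\log p-y^\star}\ge\frac1{16\sqrt E}\exp\Big(-\frac{10T}{\sqrt E}\Big).
\]
\item[(iii)] A market with concave homogeneous utilities and $4T+4$ goods: $\ W^\star-W(x)\ge(\log2)/(2T+2)$.
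\end{enumerate}
\end{theorem}

\begin{remark}
By (i), an $\eps$-equilibrium requires $\Omega(\eps^{-1/2})$ rounds. By (ii) with $E=T^2$, relative price error $\delta$ requires $\Omega(1/\delta)$ rounds. Both bounds match Corollary~\ref{cor:gs} up to logarithmic factors. Item (ii) also shows that the term $\sqrt E\log(1/\delta)$ in Theorem~\ref{thm:el} is optimal up to an absolute constant as $\delta\to0$. By (iii), Assumption~\ref{as:gs} cannot simply be dropped.
\end{remark}

\section{Conclusions}

Decentralized learning of an $\eps$-equilibrium takes $\tilde\Theta(\eps^{-1/2})$ rounds in Fisher markets with homogeneous gross-substitutes utilities. The optimal rate is attained by sellers who track only their own revenue. Three questions remain. Our bounds differ by logarithmic factors. The lower bounds use locality, so they do not apply to a central auctioneer who sees all revenues. Finally, our potential function requires homogeneity, and we do not know whether acceleration is possible without it.

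\appendix

\section{Technical Lemmas}\label{app:lemmas}

Assumption~\ref{as:gs} holds throughout Appendices~\ref{app:lemmas} and~\ref{app:conv}. The first three lemmas concern one buyer, so we drop her index. The convexity in the first lemma is a known fact from the theory of L-convex functions \citep{murota}.

\begin{lemma}[Duality]\label{lem:dual}
The function $\psi$ is convex, and $\operatorname{dom}c$ consists of probability vectors supported on $N$. We have $\psi(y)=\max_b\{-\ip by-c(b)\}$, and the set of maximizers is $-\partial\psi(y)$. For all $b\in\operatorname{dom}c$ and $y\in\R^m$,
\begin{equation}\label{eq:utility}
\log u(b/e^y)\ge-\ip by-c(b).
\end{equation}
\end{lemma}

\begin{proof}
Convolving $\psi$ with a smooth, compactly supported density preserves submodularity and the identity $\psi(y+t\one)=\psi(y)-t$. The Hessian $L$ of the convolution therefore has nonpositive off-diagonal entries and zero row sums. Hence
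\begin{equation}\label{eq:laplacian}
0\le d^\top Ld=\sum_{j<k}(-L_{jk})(d_j-d_k)^2\le2\sum_jL_{jj}d_j^2.
\end{equation}
So $\psi$ is a pointwise limit of convex functions, and is convex.

Suppose that $c(b)<\infty$. Testing the supremum that defines $c$ along $\pm\one$ gives $\sum_jb_j=1$. Testing it along the $j$-th coordinate axis gives $b_j\ge0$, and $b_j=0$ if $j\notin N$. The formula for $\psi$ and its maximizers is Fenchel duality.

For \eqref{eq:utility}, put $x=b/e^y$ and fix $t>0$. Let $g\ge0$ be a supergradient of $u$ at $x+t\one$. By homogeneity, $u\le\ip g\cdot$, with equality at $x+t\one$. The positive vector $q=g+t\one$ thus has $\psi(\log q)\le0$, which gives $\ip b{\log q}\ge-c(b)$. By Jensen's inequality,
\[
\log\big(u(x+t\one)+t\ip\one x\big)\ge\log\ip qx\ge\ip b{\log q-y}\ge-\ip by-c(b).
\]
Now let $t\to0$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Let $b\in-\partial\psi(y)$ and $a\in-\partial\psi(z)$. For all $t\in\R$ and $\lambda>0$,
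\[
\ip{b-a}{(y-z-t\one)_+}\le0,\qquad\ip{b-a}{e^{\lambda(y-z)}}\le0.
\]
\end{lemma}

\begin{proof}
Put $\hat z=z+t\one$ and $d=(y-\hat z)_+$. Then $a\in-\partial\psi(\hat z)$, $y\wedge\hat z=y-d$ and $y\vee\hat z=\hat z+d$. Therefore
\[
\psi(y)+\psi(\hat z)\ge\psi(y-d)+\psi(\hat z+d)\ge\psi(y)+\ip bd+\psi(\hat z)-\ip ad.
\]
This proves the first claim. The second follows by integration, since $e^{\lambda r}=\lambda^2\int_\R(r-t)_+e^{\lambda t}\,dt$.
\end{proof}

Let $S$ be the union of the supports of the vectors in $\operatorname{dom}c$. The next lemma shows that a smoothed bid is an exact best response to discounted prices.

\begin{lemma}[Effective prices]\label{lem:effective}
For $\mu>0$, the maximizer $b=b^\mu(y)$ is unique and has support $S$, and $\nabla\psi^\mu(y)=-b$. Define $y'_j=y_j+\mu\log b_j$ for $j\in S$, and $y'_j=y_j$ otherwise. Then $b\in-\partial\psi(y')$ and $\psi(y')=\psi^\mu(y)$.
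\end{lemma}

\begin{proof}
The objective in \eqref{eq:bid} is upper semicontinuous on $\Delta$ and strictly concave on its domain. So the maximizer exists and is unique, and the convex function $\psi^\mu$ has gradient $-b$. Suppose that $b_j=0<a_j$ for some $a\in\operatorname{dom}c$. Moving to $(1-t)b+ta$ gains entropy of order $t\log(1/t)$ and loses $O(t)$ in the other terms, which is a contradiction for small $t$.

Thus $H$ is differentiable at $b$ within $\R^S$, with gradient $-\log b-\one$. By first-order optimality, $b$ maximizes $-\ip\cdot{y'}-c(\cdot)$. The maximum value is $-\ip by+\mu H(b)-c(b)=\psi^\mu(y)$.
\end{proof}

We now view the reserve as an extra buyer $0$ with utility $\prod_jx_j^{1/m}$. Her function $\psi_0$ is affine, and her bid is always $\one/m$. Set $\tilde B_0=\kappa$ and $\tilde B_i=(1-\kappa)B_i$ for $i\ge1$. For $\mu\ge0$, define
\[
\Psi_\mu=\sum_{i=0}^n\tilde B_i\psi_i^\mu,\qquad y(\mu)=\operatorname*{argmin}_y\Big\{\sum_je^{y_j}+\Psi_\mu(y)\Big\}.
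\]
For $\mu>0$, we have $s_\mu=-\nabla\Psi_\mu$.

Every good belongs to some $S_i$ with $i\ge1$. By Lemma~\ref{lem:dual}, both $\Psi_\mu$ and $\sum_{i\ge1}B_i\psi_i$ are therefore bounded below by affine functions with strictly negative slopes. The objectives that define $y(\mu)$ and $y^\star$ are thus coercive and strictly convex, and have unique minimizers. By optimality, $e^{y(\mu)}$ and $p^\star$ are budget-weighted averages of the buyers' negative subgradients. In particular, both lie in $\Delta$, and $e^{y(\mu)}\ge e^{-\Lambda}\one$.

\begin{lemma}[Stability under smoothing]\label{lem:stability}
For $0<\mu\le1/2$, we have $\ninf{y(\mu)-y(0)}\le\Lambda\sqrt{2\mu}$.
\end{lemma}

\begin{proof}
Put $d=y(\mu)-y(0)$, $p=e^{y(\mu)}$ and $q=e^{y(0)}$. Then $p=\sum_i\tilde B_ib_i$ with $b_i=b_i^\mu(y(\mu))$, and $q=\sum_i\tilde B_ia_i$ for some $a_i\in-\partial\psi_i(y(0))$.

Fix $0<\lambda<1/\mu$. On $S_i$, the effective log-prices of buyer $i$ exceed $y(0)$ by $d_j+\mu\log b_{ij}$. Apply the second inequality of Lemma~\ref{lem:compare} to these two price vectors, once in each order. Since $b_{ij}\le1$, we get, with sums over $j\in S_i$,
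\begin{align*}
\sum_jb_{ij}^{1+\lambda\mu}e^{\lambda d_j}&\le\sum_ja_{ij}b_{ij}^{\lambda\mu}e^{\lambda d_j}\le\sum_ja_{ij}e^{\lambda d_j},\\
\sum_jb_{ij}^{1-\lambda\mu}e^{-\lambda d_j}&\ge\sum_ja_{ij}b_{ij}^{-\lambda\mu}e^{-\lambda d_j}\ge\sum_ja_{ij}e^{-\lambda d_j}.
\end{align*}
The outer sums extend to all $j$, because $a_{ij}=b_{ij}=0$ off $S_i$. Average over $i$ with weights $\tilde B_i$. Since $r^{1+\lambda\mu}$ is convex in $r$ and $r^{1-\lambda\mu}$ is concave, Jensen's inequality yields
\begin{equation}\label{eq:moments}
\sum_jp_j^{1+\lambda\mu}e^{\lambda d_j}\le\sum_jq_je^{\lambda d_j},\qquad
\sum_jq_je^{-\lambda d_j}\le\sum_jp_j^{1-\lambda\mu}e^{-\lambda d_j}.
\end{equation}
Let $M_+(\lambda)=\sum_jq_je^{\lambda d_j}$ and $M_-(\lambda)=\sum_jp_je^{-\lambda d_j}$. Substituting $p_j=q_je^{d_j}$ and $p_j^{\lambda\mu}\ge e^{-\lambda\mu\Lambda}$ into \eqref{eq:moments} gives
\[
M_\pm(\lambda+1)\le e^{\lambda\mu\Lambda}M_\pm(\lambda).
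\]
Also $M_\pm(1)=1$. Take $k=\lceil\sqrt{2/\mu}\rceil$. Since $(k-1)\mu<\sqrt{2\mu}\le1$, we may use $\lambda=1,\dots,k-1$, and obtain $M_\pm(k)\le e^{\mu\Lambda k(k-1)/2}$. On the other hand, $M_\pm(k)\ge e^{-\Lambda\pm kd_j}$ for every $j$. Hence
\[
|d_j|\le\frac\Lambda k+\frac{\mu\Lambda(k-1)}2\le\Lambda\sqrt{2\mu}.\qedhere
\]
\end{proof}

\begin{lemma}[Effect of the reserve]\label{lem:reserve}
We have $(1-\kappa)p^\star\le e^{y(0)}\le p^\star+\kappa\one$.
\end{lemma}

\begin{proof}
Write $q=e^{y(0)}=\frac\kappa m\one+(1-\kappa)\bar a$, where $\bar a\in-\sum_{i\ge1}B_i\partial\psi_i(y(0))$. Likewise, $p^\star\in-\sum_{i\ge1}B_i\partial\psi_i(y^\star)$. Let $d=(y^\star-y(0)+\log(1-\kappa)\one)_+$. Summing Lemma~\ref{lem:compare} over the buyers gives $\ip{p^\star-\bar a}d\le0$. But $d_j>0$ implies $p_j^\star>q_j/(1-\kappa)\ge\bar a_j$. So $d=0$, which is the lower bound. The nonnegative vector $q-(1-\kappa)p^\star$ has total mass $\kappa$, which gives the upper bound.
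\end{proof}

\section{Convergence of \alg}\label{app:conv}

\subsection{Proofs -- a single stage}

The analysis of a stage uses only two properties of the revenue.

\begin{definition}[Regularity]
Let $\Psi$ be convex and differentiable, with $s=-\nabla\Psi$ positive and taking values in $\Delta$. We call $\Psi$ $\mu$-regular if, for all $y,z,d\in\R^m$, $t\in\R$ and $j$,
\begin{gather}
\Psi(y+d)\le\Psi(y)+\mu\sum_ls_l(y)\big(e^{-d_l/\mu}-1\big),\label{eq:R1}\\
y\le z+t\one\quad\Longrightarrow\quad e^{y_j/\mu}s_j(y)\le e^{(z_j+t)/\mu}s_j(z).\label{eq:R2}
\end{gather}
\end{definition}

For such a function, put
\[
\Phi(y)=\sum_je^{y_j}+\Psi(y),\qquad G(y)=\frac{y+\mu\log s(y)}{1+\mu}.
\]
By \eqref{eq:R2}, the map $y\mapsto y+\mu\log s(y)$ is nonexpansive in $\ell_\infty$. So $G$ is a contraction with factor $1/(1+\mu)$. Its fixed point $y^\circ$ satisfies $e^{y^\circ}=s(y^\circ)$, and is therefore the minimizer of $\Phi$.

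\begin{lemma}[Descent]\label{lem:descent}
Let $\Psi$ be $\mu$-regular with $\mu\le1$. With $p=e^y$ and $s=s(y)$,
\[
\Phi(G(y))\le\Phi(y)-\mu\sum_j(\sqrt{p_j}-\sqrt{s_j})^2.
\]
\end{lemma}

\begin{proof}
Let $\nu=\mu/(1+\mu)\le1/2$ and $d=G(y)-y=\nu\log(s/p)$. Then $p_je^{d_j}=s_je^{-d_j/\mu}=p_j^{1-\nu}s_j^\nu$. By \eqref{eq:R1},
\[
\Phi(y)-\Phi(G(y))\ge\sum_j\big[p_j+\mu s_j-(1+\mu)p_j^{1-\nu}s_j^\nu\big].
\]
Apply the AM--GM inequality to $p_j$ and $\sqrt{p_js_j}$, with weights $1-2\nu$ and $2\nu$. It gives $(1+\mu)p_j^{1-\nu}s_j^\nu\le(1-\mu)p_j+2\mu\sqrt{p_js_j}$, and the claim follows.
\end{proof}

\begin{lemma}[Acceleration in a box]\label{lem:stage}
Let $\Psi$ be $\mu$-regular with $\mu\le1$, and suppose that $\ninf{\bar y-y^\circ}\le\rho\le1/4$. Then Algorithm~\ref{alg:stage} satisfies
\[
\ninf{z^T-y^\circ}^2\le\frac{4e^{-\theta T}}{\min_je^{y_j^\circ}}.
\]
\end{lemma}

\begin{proof}
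Each $z^t$ lies in the box, and so is within $2\rho$ of $y^\circ$. By induction, the same bound holds for $v^t$ and $y^t$, because $y^t$ is a convex combination and $v^{t+1}=G(y^t)$.

Let $D(a,b)=\sum_j[e^{a_j}-e^{b_j}-e^{b_j}(a_j-b_j)]$. Its $j$-th term is at least $\frac12e^{\min\{a_j,b_j\}}(a_j-b_j)^2$. Since $\Psi$ is convex,
\begin{equation}\label{eq:strong}
\Phi(a)\ge\Phi(b)+\ip{\nabla\Phi(b)}{a-b}+D(a,b).
\end{equation}
Define $\mathcal L_t=\Phi(v^t)-\Phi(y^\circ)+D(y^\circ,z^t)$. We show that $\mathcal L_{t+1}\le(1-\theta)\mathcal L_t$.

Drop the index $t$, and mark the next iterates with a plus sign. Let $p=e^y$, $g=\nabla\Phi(y)=p-s$ and $\xi=z^+-z$. The function
\[
Q(a)=\theta\ip g{a-y}+\theta D(a,y)+(1-\theta)D(a,z)
\]
equals $\sum_je^{a_j}-\ip{\theta s+(1-\theta)e^z}a$ up to a constant. So $z^+$ minimizes $Q$ over the box. As $y^\circ$ lies in the box, $Q(y^\circ)\ge Q(z^+)+D(y^\circ,z^+)$. Use \eqref{eq:strong} twice, together with $(1-\theta)v+\theta z^+-y=\theta\xi$:
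\begin{align*}
(1-\theta)\mathcal L_t+\Phi(y^\circ)
&\ge\Phi(y)+(1-\theta)\ip g{v-y}+Q(y^\circ)\\
&\ge\Phi(y)+\theta\ip g\xi+(1-\theta)D(z^+,z)+D(y^\circ,z^+).
\end{align*}
With $h_j=|\sqrt{p_j}-\sqrt{s_j}|$, Lemma~\ref{lem:descent} now gives
\begin{equation}\label{eq:progress}
(1-\theta)\mathcal L_t-\mathcal L_{t+1}\ge\mu\sum_jh_j^2+\theta\ip g\xi+(1-\theta)D(z^+,z).
\end{equation}
We have $|g_j|\le h_j^2+2h_j\sqrt{p_j}$ and $|\xi_j|\le2\rho$. The choice of $\theta$ ensures that $2\theta\rho\le\mu/2$ and $2\theta^2/\mu\le1/8$. By Young's inequality,
\[
\theta|g_j\xi_j|\le2\theta\rho\,h_j^2+\frac\mu2h_j^2+\frac{2\theta^2}\mu p_j\xi_j^2\le\mu h_j^2+\frac18p_j\xi_j^2.
\]
Both $z_j$ and $z_j^+$ are at least $y_j-4\rho\ge y_j-1$, and $\theta\le1/4$. Hence
\[
(1-\theta)D(z^+,z)\ge\frac3{8e}\sum_jp_j\xi_j^2\ge\frac18\sum_jp_j\xi_j^2.
\]
So the right side of \eqref{eq:progress} is nonnegative, as required.

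By \eqref{eq:strong}, $\mathcal L_0\le\ip{\nabla\Phi(\bar y)}{\bar y-y^\circ}\le\rho(e^\rho+1)\le1$. Therefore, for every $j$,
\[
e^{-\theta T}\ge D(y^\circ,z^T)\ge\tfrac12e^{y_j^\circ-2\rho}(z_j^T-y_j^\circ)^2\ge\tfrac14e^{y_j^\circ}(z_j^T-y_j^\circ)^2.\qedhere
\]
\end{proof}

\subsection{Proofs -- gross-substitutes setting}

\begin{lemma}\label{lem:regular}
For every $\mu>0$, the function $\Psi_\mu$ is $\mu$-regular.
\end{lemma}

\begin{proof}
The reserve makes $s_\mu$ positive. Both \eqref{eq:R1} and \eqref{eq:R2} are preserved by averaging, so it suffices to prove them for one buyer. Let $b=b^\mu(y)$, with effective prices $y'$. For $a\in\operatorname{dom}c$, Lemma~\ref{lem:effective} and the Gibbs variational principle give
\begin{align*}
-\ip a{y+d}-c(a)+\mu H(a)&=\big[-\ip a{y'}-c(a)\big]-\ip ad-\mu\,\mathrm{KL}(a\|b)\\
&\le\psi^\mu(y)+\mu\log\sum_jb_je^{-d_j/\mu}.
\end{align*}
Maximizing over $a$ and using $\log r\le r-1$ proves \eqref{eq:R1}.

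Now let $y\le z+t\one$, and let $a=b^\mu(z)$ have effective prices $z'$. Put $d=(y'-z'-t\one)_+$. If $d_j>0$, then $j\in S$ and $b_j>a_j$. Lemma~\ref{lem:compare} says that $\ip{b-a}d\le0$, so $d=0$. This is \eqref{eq:R2} for $j\in S$. Off $S$, both sides of \eqref{eq:R2} vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
We show by induction that $\ninf{\bar y^k-y(\mu_k)}\le\mu_k^2$. The warm start iterates the contraction $G$ from distance at most $\Lambda$. Its error is at most $\Lambda e^{-\mu_0T_0/2}\le\mu_0^2$. For $k\ge1$, two applications of Lemma~\ref{lem:stability} give
\[
\ninf{\bar y^{k-1}-y(\mu_k)}\le16\mu_k^2+\Lambda\sqrt{8\mu_k}+\Lambda\sqrt{2\mu_k}\le5\Lambda\sqrt{\mu_k}=\rho_k=2^{-k-1}.
\]
Here we used $\mu_k\le1/400$ and $\Lambda\ge1$. So Lemma~\ref{lem:stage} applies with $\theta=\sqrt{\mu_k}/(20\Lambda)$. It bounds the squared error by $4e^{\Lambda-\theta T_k}\le\mu_k^4$, which completes the induction.

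We have $T_0=O(\Lambda^2\log(2\Lambda))$. If $K\ge1$, then $\mu_K>\mu/4$, and summing a geometric series bounds $\sum_{k\ge1}T_k$ as claimed.

Let $y=\bar y^K$ and $p=s_{\mu_K}(y)$. Nonexpansiveness gives $\mu_K\ninf{\log p-y(\mu_K)}\le2\ninf{y-y(\mu_K)}$. Hence
\begin{equation}\label{eq:final}
\ninf{\log p-y(\mu_K)}\le2\mu_K,\qquad\ninf{\log p-y}\le3\mu_K.
\end{equation}
Since $0\le H\le\log m$, the final bids satisfy $-\ip{b_i}y-c_i(b_i)\ge\psi_i(y)-\mu_K\log m$. Both sides are $1$-Lipschitz functions of $y$ for fixed $b_i$. So \eqref{eq:final} implies
\begin{equation}\label{eq:bestresponse}
-\ip{b_i}{\log p}-c_i(b_i)\ge\psi_i(\log p)-\mu(6+\log m).
\end{equation}
By \eqref{eq:utility}, homogeneity and $\log(1-\kappa)\ge-2\kappa$, we get $\log u_i(x_i)\ge\log B_i+\psi_i(\log p)-\eps$. By \eqref{eq:revenue}, we also have $p\in\Delta$, $p>0$, $\sum_ix_i\le\one$ and $\ip p{x_i}=(1-\kappa)B_i$. So $(p,x)$ is an $\eps$-equilibrium.

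Finally, \eqref{eq:final} and Lemma~\ref{lem:stability} give $\ninf{\log p-y(0)}\le2\mu_K+\Lambda\sqrt{2\mu_K}\le2\Lambda\sqrt\mu$. The price bounds follow from Lemma~\ref{lem:reserve}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gs}]
For the first item, take $\kappa=\eps/4$ and $\mu=\eps/(12+2\log m)$. For the second, take $\kappa=\delta\underline p/4$ and $\mu=(\delta/(4\Lambda))^2$, and note that $m\le1/\underline p$.

For the third, use the parameters of the first item in the linear market with $V_{ij}=w_je^{-C_{ij}/\tau}$. Each round is one pass over $C$. Write a feasible plan as $P_{ij}=B_ia_{ij}$ with $a_i\in\Delta$, and put $\bar a=\sum_iB_ia_i$. The objective divided by $\tau$ is
\[
F(a)=\sum_iB_ic_i(a_i)+\ip{\bar a}{\log\bar a}\ge\sum_iB_i\big[c_i(a_i)+\ip{a_i}{\log p}\big]\ge-\sum_iB_i\psi_i(\log p),
\]
where the first inequality is $\mathrm{KL}(\bar a\|p)\ge0$. The final bids satisfy $\bar b\le p/(1-\kappa)$. So \eqref{eq:bestresponse} gives $F(b)\le-\sum_iB_i\psi_i(\log p)+\eps$.
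\end{proof}

\subsection{Proofs -- bounded-elasticity setting}

\begin{proof}[Proof of Theorem~\ref{thm:el}]
We check that $\sum_iB_i\psi_i$ is $\mu$-regular for $\mu=1/(2E)$. Fix a buyer and let $b=-\nabla\psi$. By \eqref{eq:laplacian} and Assumption~\ref{as:el}, $\nabla^2\psi\preceq\operatorname{diag}(b)/\mu$. The function $r\mapsto\psi(-\mu\log r)$ on the positive orthant has Hessian
\[
\mu^2\operatorname{diag}(r)^{-1}\big(\nabla^2\psi-\operatorname{diag}(b)/\mu\big)\operatorname{diag}(r)^{-1}\preceq0.
\]
So it is concave, and its tangent inequality at $r=e^{-y/\mu}$ is \eqref{eq:R1}.

The function $e^{y_j/\mu}b_j(y)$ is nondecreasing in $y_j$ by Assumption~\ref{as:el}, and in the other coordinates by Assumption~\ref{as:gs}. Since $b(z+t\one)=b(z)$, this proves \eqref{eq:R2}. Because $s(y^\star)=p^\star>0$, inequality \eqref{eq:R2} also shows that $s$ is positive everywhere.

Lemma~\ref{lem:stage} now applies with $y^\circ=y^\star$ and $\theta=1/(4\sqrt{2E})$, and gives the error bound. By Corollary~\ref{cor:gs}, computing $\bar y$ takes $O(\sqrt E\log^3(2E/\underline p))$ rounds.
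\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We use the standard indistinguishability argument for local algorithms \citep{linial}. Each construction is a pair of markets that differ only in the utility of one buyer, the \emph{pivot}. Fix the random string. A seller more than $2T-1$ links away from the pivot gives the same output in both markets. We show that this forces the stated error in at least one of the two. Averaging over the random string, one of the two markets then has that error with probability at least $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $n=2T+2$ and $k=T+1$. Index buyers and goods modulo $n$, and give each buyer budget $1/n$. Buyer $i$ is linked to goods $i$ and $i+1$, and values each at $1$. The exception is the pivot, buyer $0$. She values only good $0$ in the first market and only good $1$ in the second. In both markets, everyone can receive utility $1$, so $W^\star\ge0$.

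Seller $k$ cannot distinguish the markets. It gives at most half of its good to buyer $k$, or at most half to buyer $k-1$. In the former case, consider the first market. The $n-k+1$ buyers $k,\dots,n-1,0$ draw their utility from that share and the $n-k$ goods $k+1,\dots,n-1,0$. In the latter case, consider the second market. The $k$ buyers $0,\dots,k-1$ draw their utility from that share and the goods $1,\dots,k-1$.

In either case, the realized utilities satisfy $\sum_i(1-u_i)_+\ge1/2$. Also $\sum_iu_i\le n$. By the Cauchy--Schwarz inequality,
\[
-nW(x)\ge\sum_i(u_i-1-\log u_i)\ge\frac12\sum_i(1-u_i)_+^2\ge\frac1{8n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
The goods are $0,\dots,T+1$. Let $\beta=1/(T+2)$. For $1\le j\le T$, buyer $j$ has budget $\beta$ and the symmetric CES utility with parameter $E$ on goods $j$ and $j+1$. One buyer with budget $\beta/2$ wants only good $T+1$, and one with budget $\beta$ wants only good $0$. These buyers are linked only to the goods they want. The pivot has budget $\beta/2$ and is linked to goods $0$ and $1$.

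In the first market, the pivot wants only good $1$, and every equilibrium price is $\beta$. In the second, she wants only good $0$. Write the equilibrium prices of the second market as $\beta e^{-d_j}$, and put $f_j=\sum_{l=j+1}^{T+1}(1-e^{-d_l})$. Summing the market-clearing equations over the goods above $j$ gives
\[
f_0=\tfrac12,\qquad f_j=\tfrac12\tanh\big(E(d_j-d_{j+1})/2\big)\quad(1\le j\le T).
\]
If $d_{T+1}\le0$, backward induction gives $d_j\le0$ for all $j\ge1$, which contradicts $f_0=1/2$. So $d_{T+1}>0$, and the same induction gives $d_j>0$ for all $j\ge1$. Since $f_0=1/2$, these goods have prices at least $\beta/2$. Good $0$ has price $3\beta/2$.

Let $M_j=f_j+\sqrt E\,d_{j+1}$ for $0\le j\le T$. If $f_j\le1/4$, then $d_j-d_{j+1}=\frac2E\operatorname{artanh}(2f_j)\le5f_j/E$, and so
\[
M_{j-1}\le f_j+(1+\sqrt E)\,d_j\le\big(1+10/\sqrt E\big)M_j.
\]
Take the largest $j$ with $f_j>1/4$. Then
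\[
\tfrac14<M_j\le e^{10T/\sqrt E}M_T\le2\sqrt E\,e^{10T/\sqrt E}\,d_{T+1}.
\]
Seller $T+1$ cannot distinguish the markets. In one of them, its log-price is wrong by at least $d_{T+1}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $n=2T+2$ and $k=T+1$, with indices modulo $n$ and equal budgets. Buyers $i$ and $i+1$ are linked to two common goods, $g_i$ and $h_i$. Buyer $i$ has utility $u_i=\alpha_i+\beta_i$, where
\[
\alpha_i=\min\{x_{i,g_{i-1}},x_{i,h_i}\},\qquad\beta_i=\min\{x_{i,h_{i-1}},x_{i,g_i}\}.
\]
The pivot, buyer $0$, instead has utility $\alpha_0$ in the first market and $\beta_0$ in the second. Both $\alpha\equiv1$ and $\beta\equiv1$ are feasible, so $W^\star\ge0$ in both markets.

The four sellers of buyer $k$ cannot distinguish the markets. Suppose that their outputs give $\beta_k\ge\alpha_k$, and consider the first market. Add the supply constraints $\alpha_i+\beta_{i+1}\le1$ for $0\le i<k$ and $\beta_i+\alpha_{i+1}\le1$ for $k\le i<n$. This gives
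\[
n\ge2\alpha_0+2\beta_k+\sum_{i\ne0,k}u_i\ge2u_0+\sum_{i\ne0}u_i.
\]
By the AM--GM inequality, $2\prod_iu_i\le1$, so $W(x)\le-(\log2)/n$. If instead $\alpha_k\ge\beta_k$, the same argument applies to the second market with $\alpha$ and $\beta$ exchanged.
\end{proof}

\end{document}
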